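# The Sample Cost of a Private Kernel Two-Sample Test without a Trusted Entity

Claude

*Autonomous unpublished manuscript*

## Abstract

A kernel two-sample test can be run by two data owners who trust nobody, if each publishes a differentially private summary. Raj, Law, Sejdinovic and Park proposed such a test and found experimentally that it needs a moderate number of additional records. We ask how small this number can be made. We consider a fixed set of $J\ge2$ bounded smooth features, positive densities, and equal sample sizes tending to infinity. Power is averaged over the directions of local alternatives, and lower bounds are averaged over an arbitrarily small neighbourhood of null distributions.

If the owners publish simultaneously, the optimal number of additional records is exactly $V/J$, where $V$ is the least whitened variance of an additive noise that hides one feature vector. No other kind of message does better, even with public randomness. If the owners interact in public, the cost is governed instead by the mean squared width of the feature set. We prove a lower bound for any number of rounds. A three-message protocol comes within 2.3% of it under pure privacy with $\epsilon\le1$, and within 3% at $(\epsilon,\delta)=(1,10^{-5})$. For Fourier features near the uniform distribution, under pure privacy with $\epsilon\le1$, interaction lowers the cost from order $J/\epsilon^2$ to order $(\log J)/\epsilon^2$.

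## 1 Introduction

Two institutions may wish to know whether their data come from the same distribution without exposing any individual. The mean embedding (ME) and smooth characteristic function (SCF) tests [2, 3] suit this task, because they use each sample only through the mean and covariance of $J$ features. Raj et al. [1] made these tests differentially private. In their *no-trusted-entity* setting, each owner publishes a noisy mean and covariance, and an untrusted tester combines them. They show that the limiting null distribution is unchanged, and they study the loss of power by simulation.

Later work describes the cost of privacy mainly in two ways. The first is first-order efficiency. Private estimators [6], private Hotelling statistics [7] and private tests for monotone likelihood ratio families [8] can have the same limiting behaviour as their non-private versions. The second is minimax rates, which are known up to constants or logarithms in the central [9, 10], federated [11] and local [12] models. With fixed features and a fixed privacy level, neither description distinguishes the test of [1] from any other reasonable test, or from the non-private one. The quantity that does is the *deficiency* of Hodges and Lehmann [5], the number of additional records needed to match the non-private test.

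Exact optimality results are available for binary data. Awan and Slavković [13] found the most powerful private test for one proportion. The work closest to ours is that of Awan and Vadhan [14], who compare two proportions using one noisy count per sample. They show by simulation that this beats every central test with budget $\epsilon/\sqrt2$. Two-party privacy has been studied for inner products [15] and for comparing datasets [17]. When each party holds a single bit, interaction is known not to help [16]. To our knowledge, no earlier result identifies the deficiency of two-sample testing without a trusted entity.

We consider two scenarios, under the assumptions and the averaged criterion of Sec. 2.

In the first, which is that of [1], the owners publish simultaneously. We find the optimal deficiency exactly, for every $(\epsilon,\delta)$. Perturbing the mean turns out to be optimal among all protocols, provided that the noise has the right shape and the covariance receives a vanishing share of the budget. Under pure privacy the cost is at least $J/\sinh^2(\epsilon/2)$, whatever the features are.

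In the second, the owners may answer each other. They can then agree on a witness function at almost no privacy cost and protect only that function. For small $\delta$ and $\epsilon\le1$, our upper and lower bounds nearly coincide. Under pure privacy, they show that three messages can reduce the dependence on $J$ exponentially, that two messages cannot, and that no number of messages brings the cost below twice what a trusted curator can achieve.

The lower bounds rest on two arguments. Simultaneous owners might try to coordinate the rounding of their messages with the boundary of the rejection region. We show that the curvature of this boundary prevents it, using Fourier decay on the sphere as in Bourgain's work on distances [20]. We then pass to additive noise, in the spirit of reductions for linear queries [18, 19]. For interactive owners, we turn the familiar product structure of transcripts [15] into a second-order difference inequality for the rejection probability, and bound its solutions.

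Sec. 2 gives background and defines the deficiency. Secs. 3 and 4 describe the protocols, Sec. 5 states the bounds, and Sec. 6 works out an example. Proofs are in the Appendix.

## 2 Background

**Mean embedding and smooth characteristic function tests.** The owners hold independent i.i.d. samples $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in a connected open set $\mathcal X\subset\mathbb R^D$. Throughout, we assume that the feature map $\phi:\mathcal X\to\mathbb R^J$ is fixed, bounded and continuously differentiable, that $J\ge2$, and that $1,\phi_1,\dots,\phi_J$ are linearly independent. This covers the ME test with a Gaussian kernel and distinct locations. It also covers the SCF test with a Gaussian or constant weight and nonzero frequencies that are distinct up to sign.

Let $S=\sum_i\phi(x_i)-\sum_i\phi(y_i)$, and let $\hat\Sigma$ be the covariance of the empirical distribution of all $2n$ feature vectors. Fix a level in $(0,1)$, and let $r^2$ be the corresponding critical value of $\chi^2_J$. The non-private test $p_n^*$ rejects when the *margin*
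$$M=|\hat\Sigma^{-1/2}S|-r\sqrt{2n}$$
is positive. This is Hotelling's test: if $T^2$ is the statistic of [1, Sec. 4] without noise or regularisation, then $|\hat\Sigma^{-1/2}S|^2/(2n)=2nT^2/(2n-2+T^2)$. We identify a test with its rejection probability given the data. Negative powers of a matrix that is not positive definite are set to zero, and $0/|0|$ denotes a fixed unit vector.

**Differential privacy.** Fix $\epsilon>0$ and $0\le\delta<1$. Two laws $\mu,\nu$ are $(\epsilon,\delta)$-*indistinguishable* if $\mu(B)\le e^\epsilon\nu(B)+\delta$ for every event $B$, and vice versa. An output is $(\epsilon,\delta)$-*private* if replacing one record gives an indistinguishable law. Privacy is preserved by post-processing, and its parameters add under adaptive composition [4]. We write
$$q=e^{-\epsilon},\qquad v=\frac{2q}{(1-q)^2}=\frac1{2\sinh^2(\epsilon/2)}.$$
Thus $v$ is the variance of the two-sided geometric law $\Pr(G=j)\propto q^{|j|}$ on $\mathbb Z$ [21].

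**Privacy settings.** The owners have a public random seed and independent private coins. They publish finitely many messages in a fixed order. A message may depend on the speaker's sample, the seed and earlier messages. The tester decides from the *transcript*, which consists of the seed and all messages. The transcript must be $(\epsilon,\delta)$-private with respect to the records of both samples. There are no secret channels or computational assumptions. A protocol is

- **simultaneous** if each owner sends one message without seeing the other's;
- **one-way** if the $x$-owner speaks first and never again;
- **interactive** if there is no further restriction.

**Deficiency.** Let $P$ have a positive Lebesgue density on $\mathcal X$. Extend $\phi$ to $\psi=(\phi,\dots):\mathcal X\to\mathbb R^{J'}$ so that $1,\psi_1,\dots,\psi_{J'}$ is a basis for the span of $1$, the $\phi_i$ and the $\phi_i\phi_j$. Put
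$$dP_\theta=e^{\theta\cdot\psi-\Lambda(\theta)}dP,\qquad \Sigma_\theta=\operatorname{Cov}_{P_\theta}\phi .$$
The sufficient statistics of this family are the feature mean and covariance.

At $\theta$, the null hypothesis is that both samples come from $P_\theta$. Under the alternative they come from $P_{\theta_+}$ and $P_{\theta_-}$, where
$$\theta_\pm=\theta\pm\big(\Sigma_\theta^{-1/2}h/\sqrt{2n},\,0\big)$$
and $h$ is uniform on the sphere of a fixed radius $\rho>0$ in $\mathbb R^J$. Let $\alpha_{n,\theta}(p)$ and $\beta_{n,\theta}(p)$ be the Type I and Type II errors of a test $p$.

Let $\ell(t)=\mathbb E\,e^{th_1-\rho^2/2}$, and let $c_r$ be the density of the $\chi_J$ law at $r$. In the limit, $\ell(r)$ is the rate at which Hotelling's test trades Type I error for power. We therefore put $R_{n,\theta}=\ell(r)\alpha_{n,\theta}+\beta_{n,\theta}$ and define
$$\operatorname{def}_{n,\theta}(p)=\frac{2n}{\ell'(r)c_r}\big(R_{n,\theta}(p)-R_{n,\theta}(p_n^*)\big).$$

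A protocol could be tailored to a single $\theta$, so lower bounds are averaged over a *prior* $\pi$. By this we mean any compactly supported $C^1$ density on $\mathbb R^{J'}$ with $\int|\nabla\pi|^2/\pi<\infty$. Its support may be arbitrarily small. A subscript $\pi$ in place of $\theta$ denotes the average over $\pi$.

The next statement shows that the unit of deficiency is one record per owner, and that Hotelling's test is the right benchmark.

**Proposition 2.1.** *Hotelling's test applied to only $n-d$ records of each sample satisfies $\operatorname{def}_{n,\theta}\to d$ and $\operatorname{def}_{n,\pi}\to d$. Every sequence of tests, private or not, satisfies $\liminf\operatorname{def}_{n,\pi}\ge0$.*

The proof is in Appendix A.

## 3 Simultaneous setting

Let $\mathcal N_{\epsilon,\delta}$ be the set of square-integrable random vectors $N$ for which the laws of $N+\phi(a)$, $a\in\mathcal X$, are pairwise $(\epsilon,\delta)$-indistinguishable. Define
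$$V_\theta=\inf_{N\in\mathcal N_{\epsilon,\delta}}\operatorname{tr}\big(\Sigma_\theta^{-1}\operatorname{Cov}N\big).$$
This is a noise-design problem of the kind studied in [22, 23]. It involves neither $n$ nor testing.

By Lemma B.1 there are centred $N_j\in\mathcal N_{\epsilon_j,\delta}$, $j\ge1$, with $\epsilon_j<\epsilon$, whose covariances $C_j$ are dense among the covariances of $\mathcal N_{\epsilon,\delta}$. The protocol $\mathrm{SIM}_k$ uses the first $k$ of them.

**Pilot.** The $x$-owner publishes $\tilde\psi_x=\frac1n\sum_i\psi(x_i)+\xi_x/n$, where $\xi_x$ is Laplace noise calibrated to $(\epsilon_0,0)$-privacy. The $y$-owner publishes $\tilde\psi_y$ in the same way. Here $\epsilon_0=\epsilon-\max_{j\le k}\epsilon_j$. The covariance of $\phi$ under any law is a fixed polynomial $\Sigma(\cdot)$ of the mean of $\psi$. We put $\tilde\Sigma=\Sigma((\tilde\psi_x+\tilde\psi_y)/2)$.

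**Mean perturbation.** In the same message, the $x$-owner publishes $\sum_i\phi(x_i)+N_j$. The index $j\le k$ is drawn with probability proportional to $\exp\{-k\operatorname{tr}(\Sigma(\tilde\psi_x)^{-1}C_j)\}$. The $y$-owner acts likewise and independently.

**Decision.** If $S'$ is the difference of the two perturbed sums, the tester rejects when $|\tilde\Sigma^{-1/2}S'|>r\sqrt{2n}$.

By composition, $\mathrm{SIM}_k$ is $(\epsilon,\delta)$-private.

## 4 Interactive setting

Near the boundary of the rejection region, only the component of the noise normal to the boundary matters. Neither owner knows the normal direction alone, but the two pilots reveal it.

For $k\ge2$, the protocol $\mathrm{INT}_k$ uses pilots with $\epsilon_0=\epsilon/k$. Let $\tilde S$ consist of the first $J$ coordinates of $n(\tilde\psi_x-\tilde\psi_y)$. Define a witness function and its range by
$$g=\tilde u^\top\tilde\Sigma^{-1/2}\phi,\qquad \tilde u=\frac{\tilde\Sigma^{-1/2}\tilde S}{|\tilde\Sigma^{-1/2}\tilde S|},\qquad w=\sup g-\inf g .$$
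Let $G,G'$ be two-sided geometric with parameter $\epsilon_1=\epsilon-\epsilon_0$, and let $U$ be uniform on $[-\frac12,\frac12]$, all independent.

1. The $y$-owner publishes a pilot.
2. The $x$-owner publishes a pilot and the number $T_x=\sum_i g(x_i)+w(G+U)$.
3. The $y$-owner publishes one bit, which says whether $T_x-\sum_i g(y_i)+wG'>r\sqrt{2n}$. The tester rejects if it does.

The variable $G+U$ is the Tulap noise of [13, 14]. Its density changes by a factor of at most $e^{\epsilon_1}$ under shifts of size at most one. The last bit has the form $1\{G'>s\}$, where one $y$-record moves $s$ by at most one. It is therefore a function of the geometric mechanism $G'-\lfloor s\rfloor$. If $w=0$, then $g$ is constant and reveals nothing. Hence $\mathrm{INT}_k$ is $(\epsilon,0)$-private.

Neither protocol depends on $P$, $\rho$ or $\pi$.

## 5 Analysis of deficiency

All statements are under the assumptions of Sec. 2 and hold for every prior $\pi$.

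### 5.1 Simultaneous setting

**Theorem 5.1.**

*(a) Every sequence of simultaneous $(\epsilon,\delta)$-private protocols satisfies*
$$\liminf_{n\to\infty}\operatorname{def}_{n,\pi}\ge V_\pi/J .$$
*For one-way protocols the same holds with $V_\pi/(2J)$.*

*(b) For every $\theta$, $\lim_k\lim_n\operatorname{def}_{n,\theta}(\mathrm{SIM}_k)=V_\theta/J$. The same holds with $\pi$ in place of $\theta$.*

Part (b) is proved in Appendix B and part (a) in Appendix C. The constant depends on neither the level nor the signal strength $\rho$.

To see how large it is, define
$$\underline v=v-\frac{2v\delta}{(1-q)^2}-2\sum_{j\ge2}j\min\{v\delta,\;jq^{j-1}\}.$$
We have $\underline v=v$ when $\delta=0$, and $\underline v\to v$ as $\delta\to0$. Bounds involving $\underline v$ are informative when $\delta$ is small.

**Proposition 5.2.** *For every feature map and every $\theta$, $V_\theta/J\ge2\underline vJ$.*

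The proof is in Appendix D.

### 5.2 Interactive setting

Let $\sigma$ be the uniform law on the unit sphere of $\mathbb R^J$. Put $g_{\theta,u}=u^\top\Sigma_\theta^{-1/2}\phi$ and
$$w_\theta(u)=\sup g_{\theta,u}-\inf g_{\theta,u},\qquad \Omega_\theta=\int w_\theta(u)^2\,\sigma(du).$$
Thus $\Omega_\theta$ is the mean squared width of the whitened feature set.

**Theorem 5.3.**

*(a) Every sequence of interactive $(\epsilon,\delta)$-private protocols, with any numbers of messages, satisfies*
$$\liminf_{n\to\infty}\operatorname{def}_{n,\pi}\ge\underline v\,\Omega_\pi .$$

*(b) For every $\theta$, $\lim_k\lim_n\operatorname{def}_{n,\theta}(\mathrm{INT}_k)=(v+\frac1{24})\Omega_\theta$. The same holds with $\pi$ in place of $\theta$.*

Part (b) is proved in Appendix B and part (a) in Appendix D.

For $\delta=0$ the ratio of the two bounds is $1+\sinh^2(\epsilon/2)/12$. This is below $1.023$ for $\epsilon\le1$ and tends to one as $\epsilon\to0$. At $(\epsilon,\delta)=(1,10^{-5})$ we have $\underline v>1.836$ and $v+\frac1{24}<1.884$.

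A trusted curator could run $\mathrm{INT}_k$ without publishing $T_x$ and without the noise $G+U$. The deficiency would then tend to $v\Omega_\theta/2$. Under pure privacy, Theorem 5.3(a) therefore shows that the absence of a curator at least doubles the cost.

### 5.3 Sample sizes at equal Type I error

The theorems can be restated without the weighted risk. Let $(D_-,D_+)$ be $(V_\pi/J,V_\pi/J)$ for the class of simultaneous protocols, and $(\underline v\Omega_\pi,(v+\frac1{24})\Omega_\pi)$ for the class of interactive protocols.

**Corollary 5.4.** *Fix an integer $d\ge0$. Compare private protocols of the class, using $n$ records per owner, with Hotelling's test using $n-d$. For all large $n$ the following hold.*

*(a) If $d<D_-$, no protocol has both $\alpha_{n,\pi}$ and $\beta_{n,\pi}$ at most those of Hotelling's test.*

*(b) If $d>D_+$, some protocol has the same $\alpha_{n,\pi}$ as Hotelling's test and a smaller $\beta_{n,\pi}$.*

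The proof is in Appendix B.

## 6 Example: Fourier features

Consider the SCF test on $\mathcal X=(0,2\pi)$, with $J$ even and
$$\phi(x)=\sqrt2\,(\cos jx,\sin jx)_{j=1}^{J/2}.$$
Let $P$ be uniform, so that $\Sigma_0=I$.

**Proposition 6.1.** *For these features, $2\underline vJ\le V_0/J\le108J/\epsilon^2$, and $\Omega_0=(8+o(1))\log J$ as $J\to\infty$.*

The proof is in Appendix E. Both $V_\theta$ and $\Omega_\theta$ are continuous in $\theta$, so these values are approached by priors that concentrate at $0$. For $\delta=0$ we obtain the following costs, where $n\to\infty$ before $J\to\infty$.

| Protocols | Lower bound | Upper bound |
|---|---|---|
| Simultaneous | $2vJ$ | $108J/\epsilon^2$ |
| One-way | $vJ$ | $108J/\epsilon^2$ |
| Three or more messages | $(8+o(1))\,v\log J$ | $(8+o(1))(v+\frac1{24})\log J$ |

For $\epsilon\le1$, $v$ is of order $1/\epsilon^2$, so each row is tight up to a constant.

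## 7 Conclusion

For fixed features and large equal samples, we have found the exact number of records that privacy costs in the no-trusted-entity setting of [1]. Within that setting, their test can be improved only as far as a better additive noise allows. Going further requires a three-message exchange, which is within a few percent of every public protocol when $\epsilon\le1$ and $\delta$ is small. We have not determined the exact interactive constant, and our two bounds on it separate when $\epsilon$ is large. The case $J=1$, where the curvature argument is unavailable, is also left open.

# Appendix

## A Behaviour near the boundary

Throughout, $\theta$ ranges over a fixed compact set, and constants are uniform in $\theta$ and in large $n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, uniformly in $\theta$. We write $\mathbb E_\theta$ for expectation under the null at $\theta$, and
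$$\langle Y\rangle=\frac{\sqrt{2n}}{c_r}\int\mathbb E_\theta[Y]\,\pi(\theta)\,d\theta .$$

Let $\tau_\theta=\nabla\Lambda(\theta)$ be the mean of $\psi$. Since $\nabla^2\Lambda\succ0$, the map $\theta\mapsto\tau_\theta$ is a diffeomorphism onto an open set. Let $\bar\psi_x,\bar\psi_y$ be the sample means of $\psi$, and let $\bar\psi$ be their average. Put
$$Z_x=\sqrt n(\bar\psi_x-\tau_\theta),\quad Z_y=\sqrt n(\bar\psi_y-\tau_\theta),\quad Z=\frac{Z_x+Z_y}{\sqrt2},\quad W=\frac S{\sqrt{2n}},\quad u=\frac{\hat\Sigma^{-1/2}S}{|\hat\Sigma^{-1/2}S|}.$$
Then $\hat\Sigma=\Sigma(\bar\psi)=\Sigma(\tau_\theta+Z/\sqrt{2n})$. By Hoeffding's inequality, $Z_x$, $Z_y$, $Z$ and $W$ have bounded exponential moments of every order.

**Lemma A.1.** *The law of $Z_x$ is within negligible total variation distance of a law with density $f_{n,\theta}$, where $f_{n,\theta}(z)\le C_ae^{-a|z|}$ for every $a>0$. For each $\theta$, these densities converge locally uniformly to the density $f_\theta$ of $\mathcal N(0,\nabla^2\Lambda(\theta))$.*

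*Proof.* We use the classical splitting argument for local limit theorems. The ranges of the derivatives of $\psi$ span $\mathbb R^{J'}$, since otherwise a nontrivial combination of its coordinates would be constant. Hence $(a_1,\dots,a_{J'})\mapsto\sum_i\psi(a_i)$ is a submersion somewhere, and a sum of $J'$ copies of $\psi(x)$ has a nonzero absolutely continuous part.

The convolution of two bounded integrable functions is continuous. So the law of a sum of $2J'$ copies dominates a positive multiple of the uniform law on some cube. The multiple is uniform in $\theta$, because $dP_\theta/dP$ is bounded below.

Split the sample into blocks of size $2J'$. Outside an event of exponentially small probability, at least $\lfloor cn\rfloor$ block sums come from the uniform component, for some $c>0$. Given this, $Z_x=U_n+U_n'$. Here $U_n$ is $n^{-1/2}$ times a sum of $\lfloor cn\rfloor$ independent centred uniform vectors, and $U_n'$ is independent of $U_n$ and has bounded exponential moments.

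The coordinates of $U_n$ are independent, symmetric, unimodal and uniformly sub-Gaussian. Their densities converge uniformly to a normal density, by the local limit theorem for i.i.d. variables with bounded density and finite variance [24, XV.5]. The density of $U_n$ is therefore at most $C_ae^{-a|z|}$ and asymptotically equicontinuous. Both properties survive convolution with the law of $U_n'$. The central limit theorem identifies the limit. ∎

Let $\mathcal T$ be the event that $|Z_x|,|Z_y|\le\log n$ and that both empirical laws of $\phi$ are within Wasserstein distance $\eta_n$ of the law of $\phi$ under $P_\theta$. If $\eta_n\to0$ slowly enough, $\mathcal T^c$ has negligible probability, by Hoeffding's inequality on the cells of a grid. We record three facts.

**(F1) Density.** Up to negligible total variation, the law of $(Z,u,M)$ on $\mathcal T$ is
$$\frac{c_r}{\sqrt{2n}}\,\kappa_{n,\theta}(z,u,s)\,dz\,\sigma(du)\,ds,$$
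where $\kappa_{n,\theta}(z,u,s)\to f_\theta(z)$ pointwise and $\kappa_{n,\theta}\le C_ae^{-a|z|-a|s|/\sqrt n}$ for every $a$.

Indeed, $(Z,W)$ is a linear image of $(Z_x,Z_y)$, and its limiting law is $f_\theta\otimes\mathcal N(0,\Sigma_\theta)$. Restrict to $|Z|\le2\log n$, change variables from $W$ to $\hat\Sigma^{-1/2}W$ for fixed $Z$, and pass to polar coordinates.

**(F2) Perturbation.** On $\mathcal T$, change $S$ by a vector $\xi$ and $\hat\Sigma$ by a symmetric matrix of size $O(n^{-1}\log^2n)$. Then $M$ changes by at most $C(1+|\xi|)$. If $M$ and $\xi$ are bounded, then $M$ changes by $u^\top\Sigma_\theta^{-1/2}\xi+o(1)$ and $u$ changes by $o(1)$, uniformly.

This follows by expanding the norm, since $|S|\le C\sqrt n\log n$ and $\hat\Sigma=\Sigma_\theta+O(n^{-1/2}\log n)$.

**(F3) Likelihood ratio.** Odd terms cancel in the Taylor expansion of $n[\Lambda(\theta_+)+\Lambda(\theta_-)-2\Lambda(\theta)]$, which therefore equals $\rho^2/2+O(1/n)$. So the likelihood ratio of the alternative to the null is
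$$L_\theta=\ell(|\Sigma_\theta^{-1/2}W|)\,(1+O(1/n)).$$
It has a bounded second moment, and
$$R_{n,\theta}(p)-R_{n,\theta}(p_n^*)=\mathbb E_\theta\big[(L_\theta-\ell(r))(p_n^*-p)\big].\tag{1}$$

We also use two identities. For a square-integrable variable $E$ and $F(s)=\Pr(E>-s)$, Fubini's theorem gives
$$\int|s|\,|F(s)-1_{s>0}|\,ds=\tfrac12\mathbb EE^2,\qquad\int(F(s)-1_{s>0})\,ds=\mathbb EE.\tag{2}$$

**Lemma A.2.** *Suppose that $p_n$ rejects when $M+E_n>0$, and that the law of $E_n$ given a dataset in $\mathcal T$ has the following properties.*

*(i) $\Pr(|E_n|\ge s\mid\text{data})\le b(s)$ up to a negligible term, for a fixed nonincreasing $b$ with $\int_0^\infty(1+s)b(s)\,ds<\infty$.*

*(ii) It converges weakly to the law of a variable $E_{\theta,u_0}$ along every sequence of such datasets with $M$ bounded and $u\to u_0$.*

*Then, boundedly in $\theta$,*
$$\operatorname{def}_{n,\theta}(p_n)\to\tfrac12\int\mathbb EE_{\theta,u}^2\,\sigma(du),\qquad\frac{\sqrt{2n}}{c_r}\big(\alpha_{n,\theta}(p_n)-\alpha_{n,\theta}(p_n^*)\big)\to\int\mathbb EE_{\theta,u}\,\sigma(du).$$

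*Proof.* By Cauchy–Schwarz we may restrict (1) to $\mathcal T$, where $L_\theta$ is polynomially bounded in $n$. There
$$\Sigma_\theta^{-1/2}W=(r+M/\sqrt{2n})\,\Sigma_\theta^{-1/2}\hat\Sigma^{1/2}u .$$
Hence, for fixed $(Z,u,M)=(z,u,s)$,
$$\sqrt{2n}\,(L_\theta-\ell(r))\to\ell'(r)\,(s+\zeta_\theta(u)\cdot z)$$
for some vector $\zeta_\theta(u)$. The left side is at most $C(1+|s|+|z|)e^{C|s|/\sqrt n}$ in absolute value.

By (i), $|p_n-p_n^*|\le b(|s|)$ up to a negligible term. By (ii), the conditional mean of $p_n$ given $(z,u,s)$ and $\mathcal T$ tends to $F_u(s)=\Pr(E_{\theta,u}>-s)$ at continuity points. Where that conditional mean is undefined, we set it equal to $F_u(s)$. Now (F1) and dominated convergence give
$$\operatorname{def}_{n,\theta}(p_n)\to\iiint f_\theta(z)\,(s+\zeta_\theta(u)\cdot z)\,(1_{s>0}-F_u(s))\,dz\,\sigma(du)\,ds .$$
The term in $z$ integrates to zero, and (2) gives the first claim. The second follows in the same way, without the factor $L_\theta-\ell(r)$. ∎

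**Lemma A.3.** *Let $p_n$ be any tests. Along any subsequence on which $\operatorname{def}_{n,\pi}(p_n)$ is bounded above, and for every $K$,*
$$\operatorname{def}_{n,\pi}(p_n)\ge\big\langle\,(M_-\,p_n+M_+(1-p_n))\,1_{|M|\le K}\big\rangle-o(1),$$
*where $M_\pm=\max(\pm M,0)$.*

*Proof.* Let $\mathbb E$ include $\theta\sim\pi$. In the average of (1) we may replace $L_\theta$ by $L=\mathbb E[L_\theta\mid\text{data}]$.

Choose a smooth cutoff $\chi$ that equals one near $\{\tau_\theta:\theta\in\operatorname{supp}\pi\}$ and has compact support in $\{\tau:\Sigma(\tau)\succ0\}$. Put $\lambda(\tau,W)=\chi(\tau)\ell(|\Sigma(\tau)^{-1/2}W|)$. Since $\ell(|a|)=\mathbb E_he^{h\cdot a-\rho^2/2}$, the function $\lambda$ and its first two $\tau$-derivatives are $O(e^{C|W|})$. Thus
$$L_\theta=\lambda(\bar\psi,W)+\nabla_\tau\lambda(\bar\psi,W)\cdot(\tau_\theta-\bar\psi)+O\big(e^{C|W|}(1+|Z|^2)/n\big).$$
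The posterior density is proportional to $\pi(\theta)e^{2n(\theta\cdot\bar\psi-\Lambda(\theta))}$. Its gradient integrates to zero, as in the proof of the van Trees inequality, so
$$\mathbb E[\tau_\theta-\bar\psi\mid\text{data}]=\tfrac1{2n}\,\mathbb E[\nabla\log\pi(\theta)\mid\text{data}].$$
Conditional Jensen and the bound $\mathbb E[e^{2C|W|}|\nabla\log\pi(\theta)|^2]\le C'$ now give $\|L-\lambda(\bar\psi,W)\|_2=O(1/n)$.

On $\mathcal T$ we have $\lambda(\bar\psi,W)=\ell(r+M/\sqrt{2n})$, and $\ell$ is strictly increasing on $[0,\infty)$. Therefore
$$R_{n,\pi}(p_n)-R_{n,\pi}(p_n^*)=\mathbb E\big[|\ell(r+M/\sqrt{2n})-\ell(r)|\,|p_n-p_n^*|\,1_{\mathcal T}\big]+O\big(\|p_n-p_n^*\|_2/n\big)+o(1/n).$$
By assumption, the first term on the right is $O(1/n)$. The variable $r+M/\sqrt{2n}$ converges in law to $\chi_J$, which has no atom at $r$. It follows that $\|p_n-p_n^*\|_2\to0$, so the second term is $o(1/n)$. Finally, restrict the first term to $|M|\le K$, linearise $\ell$, and use (F1). ∎

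*Proof of Proposition 2.1.* Discard $d$ records of each sample at random, which gives the same errors as discarding the last $d$. By (F2), Lemma A.2 applies with
$$E_{\theta,u}=\sum_{i\le d}\big(g_{\theta,u}(y_i')-g_{\theta,u}(x_i')\big),$$
where the $x_i',y_i'$ are independent draws from $P_\theta$. This variable has mean zero and variance $2d$. The second claim follows from Lemma A.3. ∎

## B Proofs of the upper bounds

**Lemma B.1.** *The covariance of any $N\in\mathcal N_{\epsilon,\delta}$ is a limit of covariances of members of $\bigcup_{\epsilon'<\epsilon}\mathcal N_{\epsilon',\delta}$.*

*Proof.* Let $N_0\in\mathcal N_{\epsilon/2,0}$ be Laplace noise, with density $f_0$.

If $\delta>0$, replace $N$ by $N_0$ with probability $\eta$. For $\epsilon/2\le\epsilon'<\epsilon$, the mixture has parameters $(\epsilon',(1-\eta)(\delta+e^\epsilon-e^{\epsilon'}))$. The second parameter is at most $\delta$ when $\epsilon'$ is close to $\epsilon$. Let $\eta\to0$.

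If $\delta=0$, first add an arbitrarily small independent Gaussian, so that $N$ has a positive continuous density $f$. The normalised density $f^{1-\eta}f_0^\eta$ has parameters $(\epsilon-\eta\epsilon/2,0)$. Since $f^{1-\eta}f_0^\eta\le f+f_0$, its covariance converges to that of $f$ as $\eta\to0$. ∎

Centring a noise does not affect privacy, so the sequence $N_j$ of Sec. 3 exists. In both protocols, the pilot noise is at most $\log^2n$ except with negligible probability.

*Proof of Theorem 5.1(b).* By (F2), Lemma A.2 applies with $E_{\theta,u}=u^\top\Sigma_\theta^{-1/2}(N-N')$. Here $N,N'$ are independent, and each is the mixture of $N_1,\dots,N_k$ with weights proportional to $e^{-kt_j}$, where $t_j=\operatorname{tr}(\Sigma_\theta^{-1}C_j)$. Condition (i) holds because these finitely many noises are square-integrable.

The limiting deficiency is $1/J$ times the weighted mean of the $t_j$. That mean lies between $\min_{j\le k}t_j$ and $\min_{j\le k}t_j+(\log k)/k$, so it tends to $V_\theta$. Both limits are bounded in $\theta$ and can be averaged over $\pi$. ∎

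*Proof of Theorem 5.3(b).* Write $\tilde S=S+\xi$. Then
$$\sum_ig(x_i)-\sum_ig(y_i)=|\tilde\Sigma^{-1/2}\tilde S|-\tilde u^\top\tilde\Sigma^{-1/2}\xi .$$
By (F2), this equals $M+r\sqrt{2n}+O(1+|\xi|)$. When $M$ and $\xi$ are bounded, the error is $o(1)$ and $w=w_\theta(u)+o(1)$. Also, $w$ is bounded outside a negligible event.

Lemma A.2 thus applies with $E_{\theta,u}=w_\theta(u)(G+U+G')$. The variance of $G+U+G'$ tends to $2v+\frac1{12}$ as $k\to\infty$. For the curator's version, $E_{\theta,u}=w_\theta(u)G'$. ∎

*Proof of Corollary 5.4.* Part (a) follows from the lower bounds and Proposition 2.1, since $R_{n,\pi}$ increases with both errors.

For (b), choose $k$ so that the limiting deficiency $D$ is below $d$, and choose $\eta>0$ with $D+\eta^2/2<d$. Move the threshold $r\sqrt{2n}$ by $\pm\eta$. By Lemma A.2, both resulting protocols have limiting deficiency $D+\eta^2/2$, and their Type I errors are $\alpha_{n,\pi}(p_n^*)\mp(\eta+o(1))c_r/\sqrt{2n}$. The Type I error of Hotelling's test on $n-d$ records is $\alpha_{n,\pi}(p_n^*)+o(n^{-1/2})$, by the same lemma. A public random choice between the two protocols therefore matches it exactly. This mixture has smaller risk, and hence smaller Type II error. ∎

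## C Proof of Theorem 5.1(a)

Pass to a subsequence along which $\operatorname{def}_{n,\pi}$ tends to its lower limit $D$. We may assume $D<\infty$.

Fix $m$. Call the last $m$ records of a sample its *tail*, and the other records its *head*. Let $Z_x^\circ,Z_y^\circ$ be the versions of $Z_x,Z_y$ computed from the heads. Let $X$ be $\Sigma_\theta^{-1/2}/\sqrt2$ times the first $J$ coordinates of $Z_x^\circ$, and define $Y$ likewise. Both converge in law to $\mathcal N(0,I/2)$. Put
$$t=\sqrt{2n}\,(|X-Y|-r),\qquad u^\circ=\frac{X-Y}{|X-Y|},$$
$$A=\Sigma_\theta^{-1/2}\sum_{\text{tail}}\phi(x_i),\qquad B=\Sigma_\theta^{-1/2}\sum_{\text{tail}}\phi(y_i).$$
Lemma A.1 and polar coordinates give, for fixed $K'$ and all $K\ge0$,
$$\sqrt n\,\Pr\nolimits_\theta\big(|t|\le K',\ \max(|Z_x^\circ|,|Z_y^\circ|)\ge K\big)\le C_{K'}e^{-K}+o(1).\tag{3}$$

The next lemma says that the owners cannot coordinate on the value of $t$. It is where $J\ge2$ is needed.

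**Lemma C.1.** *Let $b$ be continuous and compactly supported, with $\int b=0$. Then $\sqrt n\,\mathbb E_\theta[\Xi\,\Xi'\,b(t)]\to0$, uniformly over all variables $|\Xi|,|\Xi'|\le1$ such that $(X,\Xi)$ and $(Y,\Xi')$ are independent.*

*Proof.* Replace $\Xi$ by $\mathbb E[\Xi\mid X]$, and $\Xi'$ by $\mathbb E[\Xi'\mid Y]$. By Lemma A.1, up to a negligible term,
$$\sqrt{2n}\,\mathbb E_\theta[\Xi\,\Xi'b(t)]=\iint f(a)f'(a')\,k_n(a-a')\,da\,da',$$
for two functions with $\|f\|_2,\|f'\|_2\le C$, where $k_n(z)=\sqrt{2n}\,b(\sqrt{2n}(|z|-r))$. By Plancherel's theorem, it suffices to show that $\|\hat k_n\|_\infty\to0$.

With $r_s=r+s/\sqrt{2n}$ and $\omega_J$ the area of the unit sphere,
$$\hat k_n(\xi)=\omega_J\int b(s)\,r_s^{J-1}\,\hat\sigma(r_s\xi)\,ds .$$
This tends to zero uniformly on bounded sets, because $\int b=0$. It is uniformly small for large $|\xi|$, because $\hat\sigma(\xi)=O(|\xi|^{-(J-1)/2})$ and $J\ge2$. ∎

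**Step 1: reveal the heads.** Let $0\le\chi\le1$ be a continuous function of $(\theta,Z_x^\circ,Z_y^\circ)$ with two properties:

- it equals one if $|Z_x^\circ|,|Z_y^\circ|\le K$ and $|X-Y|\ge r/2$;
- it vanishes if either of the first two norms exceeds $K+1$, or if $|X-Y|\le r/4$.

We have $\Sigma_\theta^{-1/2}S=\sqrt{2(n-m)}(X-Y)+A-B$. On the support of $\chi$,
$$\hat\Sigma^{-1/2}\Sigma_\theta^{1/2}=I+Q/\sqrt{2n}+O(1/n),$$
where the matrix $Q$ is linear in $Z_x^\circ+Z_y^\circ$ and continuous in $\theta$. Hence, uniformly on that support,
$$M=t+\Gamma+u^\circ\cdot(A-B)+o(1),\qquad\Gamma=(u^\circ)^\top Q(X-Y).$$

Let $\mu$ be the conditional law of $A$ given $\theta$, the seed, the $x$-head and the $x$-message. Define $\nu$ likewise for $B$. Both lie in the weakly compact space of laws on a fixed ball. Given $\theta$, the seed, both heads and both messages, the variables $A$, $B$ and the decision are independent. Define
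$$\mathcal L(u,s,\mu,\nu)=\min_\pm\iint\big(s+u\cdot(a-a')\big)_\pm\,\mu(da)\,\nu(da').$$
This function is continuous, and it vanishes when $|s|$ exceeds a constant.

Apply Lemma A.3, keeping only the part of the expectation weighted by $\chi1_{|t|\le K'}$, for a large $K'$. The margin is bounded on this part. Conditioning as above and using (3), we get
$$D\ge\big\langle\chi\,\mathcal L(u^\circ,t+\Gamma,\mu,\nu)\big\rangle-o(1).\tag{4}$$

**Step 2: average over the offset.** For a bounded variable $E$,
$$\int\min_\pm\mathbb E(s+E)_\pm\,ds=\tfrac12\operatorname{Var}E,$$
as one sees by centring $E$ and splitting the integral at $s=0$. Fix a continuous, compactly supported probability density $b_0$, and put
$$\Psi=\chi\Big[\mathcal L(u^\circ,t+\Gamma,\mu,\nu)-\tfrac12\,(u^\circ)^\top(\operatorname{Cov}\mu+\operatorname{Cov}\nu)\,u^\circ\;b_0(t)\Big].$$
For fixed $\theta$, regard $\Psi$ as a function of three separate arguments, $(Z_x^\circ,\mu)$, $(Z_y^\circ,\nu)$ and $t$. It is continuous and compactly supported, and its integral in $t$ is zero.

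By the Stone–Weierstrass theorem, $\Psi$ is uniformly within $\eta$ of a finite sum of bounded products $\Xi(Z_x^\circ,\mu)\,\Xi'(Z_y^\circ,\nu)\,b(t)$. Each $b$ is continuous and supported in an interval that does not depend on $\eta$. Replacing each $b$ by $b-b_0\int b$ changes the sum by $O(\eta)$, because $\int\Psi\,dt=0$.

Given $\theta$ and the seed, the first two arguments are independent, so Lemma C.1 applies to every product. With (3), this shows that $\sqrt n\,\mathbb E_\theta\Psi\to0$, boundedly in $\theta$. Hence $\langle\Psi\rangle\to0$. Insert this in (4), and remove $\chi$ by letting $K\to\infty$ in (3). We obtain
$$D\ge\tfrac12\big\langle(u^\circ)^\top(\operatorname{Cov}\mu+\operatorname{Cov}\nu)\,u^\circ\;b_0(t)\big\rangle-o(1).\tag{5}$$

**Step 3: average over the direction.** We treat the term in $\mu$. Given $\theta$, the variable $Y$ is independent of $(X,\mu)$. Let $\varphi$ be the density of $\mathcal N(0,I/2)$. By Lemma A.1, pointwise and boundedly,
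$$\frac{\sqrt{2n}}{c_r}\,\mathbb E_\theta\big[u^\circ(u^\circ)^\top b_0(t)\mid X=a\big]\to H(a):=\frac{\omega_Jr^{J-1}}{c_r}\int uu^\top\varphi(a-ru)\,\sigma(du).$$
Since $\varphi*\varphi$ is the standard normal density, $\int H\varphi=I/J$. The term in $\mu$ in (5) is thus $\frac12\mathbb E\operatorname{tr}[\operatorname{Cov}\mu\;H(X)]+o(1)$, where $\theta\sim\pi$.

Use $\tau=\tau_\theta$ as the parameter. Its prior density $\tilde\pi$ is continuous and compactly supported. By sufficiency, the law of the head given that its $\psi$-mean equals $\tau'$ does not depend on $\theta$. Fix a version of this law for every $\tau'$, and let $C_n(\tau',\tau)$ be the average of $\mathbb E_\theta[\operatorname{Cov}\mu\mid\text{head}]$ under it. This bounded matrix has two properties.

First, it is Lipschitz in $\tau$ on compact sets, uniformly in $n$ and $\tau'$. Indeed, for a fixed head, the expected posterior variance of a linear form in $\sum_{\text{tail}}\phi(x_i)$ is an infimum of mean squared errors of uniformly bounded estimators. Each of these errors is Lipschitz in $\theta$ with the same constant, because $P_\theta^m$ is Lipschitz in total variation. Whitening by $\Sigma_\theta^{-1/2}$ preserves the property.

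Second, $\operatorname{tr}C_n(\tau',\tau)\ge V_{m,\theta}$, where $V_{m,\theta}$ is the infimum of $\mathbb E_\theta|\hat A-A|^2$ over $(\epsilon,\delta)$-private estimators based on $m$ records. Indeed, for a fixed head, the posterior mean of $A$ is such an estimator.

Let $\Pi(\tau,z)=\tilde\pi(\tau)f_\theta(z)H(X)$, with $X$ computed from $Z_x^\circ=z$. This function is continuous, compactly supported in $\tau$, and $O(e^{-|z|})$. By Lemma A.1,
$$\mathbb E\operatorname{tr}[\operatorname{Cov}\mu\;H(X)]=\iint\operatorname{tr}\Big[C_n\Big(\tau+\frac z{\sqrt{n-m}},\tau\Big)\Pi(\tau,z)\Big]d\tau\,dz+o(1).$$
For each $z$, translate $\tau$ by $-z/\sqrt{n-m}$. By the first property and dominated convergence, the right side equals
$$\iint\operatorname{tr}[C_n(\tau,\tau)\Pi(\tau,z)]\,d\tau\,dz+o(1)=\frac1J\int\operatorname{tr}C_n(\tau,\tau)\,\tilde\pi(\tau)\,d\tau+o(1).$$
By the second property, this is at least $V_{m,\pi}/J-o(1)$. The term in $\nu$ is treated identically, so (5) gives $D\ge V_{m,\pi}/J$.

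**Step 4: pass to additive noise.** We show that $\liminf_mV_{m,\theta}\ge V_\theta$. Suppose the lower limit is finite, and take nearly optimal estimators $\hat A_m$. Along a subsequence, the errors $\Sigma_\theta^{1/2}(\hat A_m-A)$ converge in law to a vector $N$ with
$$\mathbb E\,N^\top\Sigma_\theta^{-1}N\le\liminf_mV_{m,\theta}.$$

For $a\in\mathcal X$ and $\eta>0$, let $P_\theta^a$ be $P_\theta$ reweighted by $(\eta-|\phi(\cdot)-\phi(a)|)_+$. This is well defined because $P$ has full support. Overwrite a uniformly chosen record by a draw $\tilde a\sim P_\theta^a$. The new sample has density
$$\frac1m\sum_{i}\frac{dP^a_\theta}{dP_\theta}(x_i)\tag{6}$$
with respect to $P_\theta^m$. This density tends to one in $L^1$, so the error on the new sample also converges in law to $N$.

Subtract the features of the other $m-1$ records from $\Sigma_\theta^{1/2}\hat A_m$. The result is the error plus $\phi(\tilde a)$. Its laws for two points $a,a'$ are indistinguishable, as one sees by conditioning on the chosen position and the other records. Let $m\to\infty$ and then $\eta\to0$. For every Lipschitz $f:\mathbb R^J\to[0,1]$ we get
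$$\mathbb Ef(N+\phi(a))\le e^\epsilon\,\mathbb Ef(N+\phi(a'))+\delta .$$
This extends to indicators of Borel sets by regularity, so $N\in\mathcal N_{\epsilon,\delta}$. The claim follows, and Fatou's lemma gives $D\ge V_\pi/J$.

**One-way protocols.** Let the $y$-owner publish the raw sample, so that the tester can simulate all later messages. The protocol is now simultaneous, and the $x$-message is still private. Steps 1 and 2 did not use privacy. Dropping the term in $\nu$ from (5) gives $D\ge V_\pi/(2J)$. ∎

## D Proofs of Theorem 5.3(a) and Proposition 5.2

**Lemma D.1.** *Let the samples $x^0,x^1$ differ in at most one record, and likewise $y^0,y^1$. Let $p_{ij}$ be the probability that an $(\epsilon,\delta)$-private protocol reaches a given decision on $(x^i,y^j)$. Then*
$$p_{11}-qp_{10}-qp_{01}+q^2p_{00}\ge-2q\delta .$$

*Proof.* Dominate the law of each message by the average of the speaker's two possible kernels. The four transcript laws then have densities of the form $A_iB_j$, where $A_i$ collects the factors of the $x$-owner and $B_j$ those of the $y$-owner. The left side is the integral of $(A_1-qA_0)(B_1-qB_0)$ against a function with values in $[0,1]$. The negative part of this product is at most
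$$(qA_0-A_1)_+B_1+A_1(qB_0-B_1)_+ .$$
By privacy, each of these two terms has integral at most $q\delta$. ∎

**Lemma D.2.** *Let $F:\mathbb R\to[0,1]$ be measurable, and let $w\in\mathbb R$. Suppose that both $f=F$ and $f=1-F$ satisfy*
$$f(s\pm w)-2qf(s)+q^2f(s\mp w)\ge-2q\delta\tag{7}$$
*for both signs and almost every $s$. Then $\int|s|\,|F(s)-1_{s>0}|\,ds\ge\underline v\,w^2$.*

*Proof.* The case $w=0$ is trivial, so by scaling we may take $w=1$. Consider a sequence $f_j\in[0,1]$, $j\ge-1$, such that
$$\Delta_j:=f_{j+1}-2qf_j+q^2f_{j-1}\ge-2q\delta\qquad(j\ge0).$$
Put $l_j=jq^{j-1}f_1-(j-1)q^jf_0$. Solving the recurrence gives, for $j\ge1$,
$$f_j-l_j=\sum_{i=1}^{j-1}(j-i)q^{j-i-1}\Delta_i\ge-v\delta .$$
Also $f_1=l_1$, and $f_j-l_j\ge-jq^{j-1}$ because $f_j\ge0$. Summing the series and comparing coefficients,
$$\sum_{j\ge1}j\,l_j=\frac{(1+q)f_1-2q^2f_0}{(1-q)^3}=vf_0-\frac{v^2}4(f_1-2f_0+f_{-1})+\frac{\Delta_0}{(1-q)^4}.$$
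The last term is at least $-v\delta/(1-q)^2$. By the definition of $\underline v$,
$$\sum_{j\ge1}jf_j\ge vf_0-\frac{v^2}4(f_1-2f_0+f_{-1})-\frac{v-\underline v}2 .$$

For almost every $t$, this applies to $f_j=1-F(t+j)$ and to $f_j=F(t-j)$. When we add the two inequalities, the second differences cancel and the two values of $f_0$ sum to one. Hence
$$\sum_{j\ge1}j\,\big(1-F(t+j)+F(t-j)\big)\ge\underline v .$$
Integrate against $(1-|t|)_+\,dt$, and use $\sum_{j\ge1}j(1-|s-j|)_+=s_+$. ∎

*Proof of Theorem 5.3(a).* Pass to a subsequence along which $\operatorname{def}_{n,\pi}(p_n)$ tends to its lower limit $D$, which we may assume finite. By (F1), for every continuous compactly supported $\Phi$,
$$\langle\Phi(\theta,u,M)\rangle\to\int\Phi\,d\pi\,d\sigma\,ds .$$
Along a further subsequence, therefore, $\langle p_n\Phi(\theta,u,M)\rangle\to\int F\Phi\,d\pi\,d\sigma\,ds$ for a measurable function $0\le F(\theta,u,s)\le1$. Lemma A.3 and monotone convergence give
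$$D\ge\int|s|\,|F(\theta,u,s)-1_{s>0}|\,d\pi\,d\sigma\,ds.\tag{8}$$

We now transfer Lemma D.1 to $F$. Fix $a,a'\in\mathcal X$ and $\eta>0$. Draw $\theta$, a null dataset with statistics $(u,M)$, and independent uniform positions $i,i'$. Put
$$M^-=M-g_{\theta,u}(x_i)+g_{\theta,u}(y_{i'}).$$
For $c,c'\in\{a,a'\}$, overwrite $x_i$ by a draw from $P_\theta^c$ and $y_{i'}$ by an independent draw from $P_\theta^{c'}$, in the notation of Step 4 above. Use one draw for each owner and each point, so that the four datasets are as in Lemma D.1. Let $p_n^{c,c'}$ be the resulting rejection probability.

By (F2), on $\mathcal T$, the new margin differs from $M^-$ by a bounded amount. When these are bounded, the new direction is $u+o(1)$ and the new margin is
$$M^-+g_{\theta,u}(c)-g_{\theta,u}(c')+O(\eta)+o(1).$$
The density of the new dataset with respect to the null law is a product of two factors of the form (6), with $n$ in place of $m$. It is bounded, and it equals $1+o(1)$ on $\mathcal T$. Hence, for Lipschitz compactly supported $\Phi\ge0$,
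$$\big\langle p_n^{c,c'}\Phi(\theta,u,M^-)\big\rangle=\int F\big(\theta,u,s+g_{\theta,u}(c)-g_{\theta,u}(c')\big)\Phi(\theta,u,s)\,d\pi\,d\sigma\,ds+O(\eta)+o(1).$$
The same holds with $1-p_n$ and $1-F$.

The weight $\Phi(\theta,u,M^-)$ does not depend on $(c,c')$. Apply Lemma D.1, with $x^1,y^0$ using the point $a$ and $x^0,y^1$ using $a'$. Multiply by the weight, take $\langle\cdot\rangle$, and let $n\to\infty$ and then $\eta\to0$. Repeat with $a$ and $a'$ exchanged. This shows that, for almost every $(\theta,u)$, the function $F(\theta,u,\cdot)$ satisfies the hypothesis of Lemma D.2 with $w=g_{\theta,u}(a)-g_{\theta,u}(a')$.

Let $(a,a')$ range over a countable dense set. The supremum of $w^2$ is then $w_\theta(u)^2$. So the integral over $s$ in (8) is at least $\underline v\,w_\theta(u)^2$, and $D\ge\underline v\,\Omega_\pi$. ∎

*Proof of Proposition 5.2.* We may assume $\underline v>0$. Let $N\in\mathcal N_{\epsilon,\delta}$ have covariance $C$, and let $N'$ be an independent copy. Fix $\xi\in\mathbb R^J$ and $z=\phi(a)-\phi(a')$.

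Consider two owners who each hold one record from $\{a,a'\}$ and publish its feature vector plus $N$ or $N'$. The tester rejects if the inner product of $\xi$ with the difference exceeds $-s$. By Lemma D.1, the function $F(s)=\Pr(\xi\cdot(N-N')>-s)$ satisfies the hypothesis of Lemma D.2 with $w=\xi\cdot z$. That lemma and (2) give
$$\xi^\top C\xi\ge\underline v\,(\xi\cdot z)^2 .$$
The vectors $z$ span $\mathbb R^J$, so $C$ is invertible and $z^\top C^{-1}z\le1/\underline v$. Averaging over independent $a,a'\sim P_\theta$ gives $2\operatorname{tr}(C^{-1}\Sigma_\theta)\le1/\underline v$. By Cauchy–Schwarz,
$$\operatorname{tr}(\Sigma_\theta^{-1}C)\ge\frac{J^2}{\operatorname{tr}(C^{-1}\Sigma_\theta)}\ge2\underline vJ^2 .\qquad∎$$

## E Proof of Proposition 6.1

The lower bound on $V_0$ is Proposition 5.2.

For the upper bound, write $J=2m$. Let $F_m(x)=\sum_{|j|<m}(1-|j|/m)e^{ijx}\ge0$ be the Fejér kernel, and let $K=2F_{2m}-F_m$ be the de la Vallée Poussin kernel. Its Fourier coefficients equal one for $|j|\le m$. Averaging over $3m$ equally spaced points $t_l$ integrates trigonometric polynomials of degree below $3m$ exactly. Hence
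$$\phi(x)=\sum_l\frac{K(x-t_l)}{3m}\,\phi(t_l),\qquad\sum_l\frac{|K(x-t_l)|}{3m}\le3 .$$
The coefficient vector thus has $\ell_1$-sensitivity at most $6$. If the $\xi_l$ are independent Laplace variables of scale $6/\epsilon$, then $N=\sum_l\xi_l\phi(t_l)$ belongs to $\mathcal N_{\epsilon,0}$. Since $|\phi|^2=J$,
$$\mathbb E|N|^2=3m\cdot J\cdot72/\epsilon^2=108J^2/\epsilon^2 .$$

For the width, let $\gamma\sim\mathcal N(0,I_J)$ and $T(x)=\gamma\cdot\phi(x)/\sqrt J$. Each $T(x)$ is standard normal. Since $\mathbb E|\gamma|^2=J$, we have $\Omega_0=\mathbb E(\sup T-\inf T)^2$.

By Bernstein's inequality $\|T'\|_\infty\le m\|T\|_\infty$. So $\|T\|_\infty$ is at most $1+o(1)$ times the maximum of $|T|$ over $\lceil J\log J\rceil$ equally spaced points. A union bound gives $\mathbb E\|T\|_\infty^2\le(2+o(1))\log J$, and hence $\Omega_0\le(8+o(1))\log J$.

At $J+1$ equally spaced points, the values of $T$ have pairwise covariance $-1/J$. They therefore have the law of $\sqrt{1+1/J}\,(\gamma_l'-\bar\gamma')$, where the $\gamma_l'$ are $J+1$ independent standard normal variables and $\bar\gamma'$ is their mean. The expected range of these values is $(2+o(1))\sqrt{2\log J}$. Jensen's inequality gives the matching lower bound. ∎
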